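\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{remark}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\BSR}{BSR}

\begin{document}

\title{The SOS Rank of Biquadratic Forms\\ with Only Degenerate Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A degenerate edge is a bilinear form that involves only one $x$-variable or only one $y$-variable. Chen used one such edge to obtain a $5\times4$ biquadratic form of SOS rank $12$. We ask how large the SOS rank can be when \emph{every} edge is degenerate, where edges may carry weights and share monomials. With column-degenerate edges alone, the maximum is $(\frac12+o(1))mn$ as $m,n\to\infty$, and it is exactly $n(m+1)/2$ for odd $m$ and even $n$. With both kinds of degenerate edges, the maximum is $(\frac1{\sqrt2}+o(1))mn$. This matches the known upper bound for arbitrary SOS biquadratic forms, so nondegenerate cross terms are asymptotically unnecessary. In our construction each edge has at most four monomials, and the positive semidefinite Gram matrix is unique. We also show that an irreducible sum of degenerate squares cannot reach this constant unless edges of the two kinds share monomials.
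\end{abstract}

\section{Introduction}

An $m\times n$ biquadratic form is a real polynomial
\[
P(\x,\y)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}\,x_ix_ky_jy_l .
\]
If $P$ is a sum of squares (SOS) of bilinear forms, its \emph{SOS rank} $\sos(P)$ is the length of a shortest such sum. A sum of $r$ squares is \emph{irreducible} if its SOS rank is $r$. The largest SOS rank in given dimensions is written $\BSR(m,n)$. A dimension count gives $\BSR(m,n)\le(m+1)(n+1)/\sqrt2$; see \cite{BSSV22}. Blekherman, Dunbar and Zhou \cite{BDZ26} place $\BSR(n,n)/n^2$ asymptotically between $1-1/\sqrt2$ and $1/\sqrt2$.

Many lower bounds come from the orthogonality method \cite{XCQ26}, applied to sums of squares of $1$-edges $x_iy_j$, $2$-edges $x_iy_j+x_ky_l$ and $3$-edges \cite{CQX26,QCX26a,QCX26b}. L\"ofberg and Qi \cite{LQ26} showed that an irreducible sum built from disjoint $1$-edges and $2$-edges has at most $(mn+z(m,n))/2$ terms, where $z$ is the Zarankiewicz number. They attained this bound for an infinite family of sizes; see also \cite{CLQ26}. When both dimensions grow, $1/2$ is the best constant in front of $mn$ obtained in these works.

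Chen \cite{Che26} proved $\BSR(5,4)\ge12$ with ten $1$-edges, one nondegenerate $2$-edge and the degenerate $2$-edge $(x_4+x_5)y_2$. There the degenerate edge supplements a nondegenerate construction. This suggests the opposite question: \emph{how much SOS rank is lost if nondegenerate edges are forbidden altogether?}

To make this precise, call any nonzero bilinear form an \emph{edge}. Its \emph{cells} are the pairs $(i,j)$ for which $x_iy_j$ occurs in it. An edge is \emph{row-degenerate} if its cells lie in one row, and \emph{column-degenerate} if they lie in one column. Unlike \cite{LQ26}, we allow arbitrary coefficients, and different edges may share cells. The sums of squares of degenerate edges are then exactly the forms
\begin{equation}\label{eq:class}
P(\x,\y)=\sum_{i=1}^m x_i^2\,p_i(\y)+\sum_{j=1}^n q_j(\x)\,y_j^2
\end{equation}
with positive semidefinite (PSD) quadratic forms $p_i,q_j$. They contain no term $x_ix_ky_jy_l$ with $i\ne k$ and $j\ne l$. Let $\BSR_{\rm deg}(m,n)$ be the largest SOS rank of a form \eqref{eq:class}, and let $\BSR_{\rm col}(m,n)$ be the largest when all $p_i$ vanish. The rank is still taken over all SOS decompositions, degenerate or not.

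We prove that, as $m,n\to\infty$ at arbitrary rates,
\[
\BSR_{\rm col}(m,n)=\Big(\frac12+o(1)\Big)mn,\qquad
\BSR_{\rm deg}(m,n)=\Big(\frac1{\sqrt2}+o(1)\Big)mn .
\]
Thus one direction already gives the constant of \cite{LQ26}. With two directions nothing is lost to leading order: $\BSR_{\rm deg}(m,n)/\BSR(m,n)\to1$. The forms that show this are very sparse. Their column-degenerate edges are disjoint weighted $2$-edges, and their row-degenerate edges have three or four cells. So only $O(mn)$ of the roughly $m^2n^2/4$ coefficients are nonzero.

Two ideas are borrowed. Forcing a unique Gram matrix by real zeros comes from Scheiderer \cite{Sch17} and from the theory of quadratic persistence \cite{BSSV22}; it is applied to biquadratic forms in \cite{BDZ26,XQ26b}. In Lemma~\ref{lem:core} we split a tensor factor and specialize generic data separately on the summands. He, Li, Sun and Zhang \cite{HLSZ19} used this device for the quantum Lov\'asz local lemma. Here it must be carried out with zeros sparse enough to leave all edges degenerate.

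Section~2 sets up the method. Section~3 treats one direction, and Section~4 contains the main construction. Section~5 shows that the overlap between the two directions is necessary and lists open questions.

\section{The Orthogonality Method via Real Zeros}

Standard basis vectors are denoted by $\e_i$. For a set $I$ of indices, $\R^I$ is the span of the $\e_i$ with $i\in I$.

\begin{Def}
A \emph{defect} of an SOS biquadratic form $P$ is a $4$-linear form $T(\x,\x';\y,\y')$ on $\R^m\times\R^m\times\R^n\times\R^n$ that is alternating in $\x,\x'$, is alternating in $\y,\y'$, and satisfies
\[
T(\xi,\cdot\,;\eta,\cdot)=0\quad\text{for every real zero $(\xi,\eta)$ of $P$.}
\]
\end{Def}

By alternation, $T$ vanishes whenever such a $\xi$ is placed in either of the first two slots and its partner $\eta$ in either of the last two.

\begin{Lem}\label{lem:defect}
Let $P=g_1^2+\dots+g_r^2$ with linearly independent bilinear forms $g_t$. If $P$ has no nonzero defect, then $P$ has a unique PSD Gram matrix and $\sos(P)=r$.
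\end{Lem}

\begin{proof}
Put $\mathbf u=(g_1,\dots,g_r)$, and let $P=\|\mathbf v(\x,\y)\|^2$ for a bilinear map $\mathbf v$ into $\R^{r'}$. Define
\[
T(\x,\x';\y,\y')=\mathbf v(\x,\y)\cdot\mathbf v(\x',\y')-\mathbf u(\x,\y)\cdot\mathbf u(\x',\y').
\]
The expression $T(\x,\x;\y,\y')$ is symmetric in $\y,\y'$ and vanishes for $\y=\y'$, so it is zero. Likewise $T(\x,\x';\y,\y)=0$. Both $\mathbf u$ and $\mathbf v$ vanish at every real zero of $P$. Hence $T$ is a defect, and $T=0$. The vectors $\mathbf v_{ij}=\mathbf v(\e_i,\e_j)$ therefore have the same Gram matrix as the vectors $\mathbf u(\e_i,\e_j)$. This matrix has rank $r$, so $r'\ge r$.
\end{proof}

The next lemma is standard; compare \cite[Theorem 1.1]{BSSV22}.

\begin{Lem}\label{lem:count}
If $g_1^2+\dots+g_r^2$ is irreducible, then the products $g_sg_t$ with $s\le t$ are linearly independent. Consequently $\BSR(m,n)\le(m+1)(n+1)/\sqrt2$.
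\end{Lem}

\begin{proof}
A dependence is a symmetric matrix $R\ne0$ with $\sum R_{st}g_sg_t=0$. For a suitable real $\lambda$, the matrix $I+\lambda R$ is PSD and singular, and factoring it gives a shorter sum. Hence $\binom{r+1}2\le\binom{m+1}2\binom{n+1}2$, which implies the bound.
\end{proof}

\section{Forms with Degenerate Edges in One Direction}

\begin{Thm}\label{thm:col}
For all $m,n\ge2$,
\[
n\Big\lfloor\frac{m+1}2\Big\rfloor\le\BSR_{\rm col}(m,n)\le(m+1)\Big\lceil\frac n2\Big\rceil .
\]
In particular, $\BSR_{\rm col}(m,n)=n(m+1)/2$ if $m$ is odd and $n$ is even.
\end{Thm}

\begin{proof}
\textbf{Upper bound.} Every nonnegative $m\times2$ biquadratic form is a sum of $m+1$ squares \cite{BPSV19}. Apply this to the terms of $\sum_jq_j(\x)y_j^2$, two at a time.

\textbf{Lower bound.} Choose PSD forms $q_j$ of rank $d=\lfloor(m+1)/2\rfloor$ with kernels in general position. Since $2(m-d)\ge m-1$, the space $\ker q_j+\ker q_l$ has codimension at most one for $j\ne l$. The form $P=\sum_jq_j(\x)y_j^2$ is a sum of squares of $nd$ independent edges. It vanishes at $(\xi,\e_j)$ for $\xi\in\ker q_j$.

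Let $T$ be a defect and $j\ne l$. The kernel of the alternating form $T(\cdot,\cdot\,;\e_j,\e_l)$ contains $\ker q_j+\ker q_l$. An alternating form of rank at most one is zero. So $T=0$, and Lemma~\ref{lem:defect} gives $\sos(P)=nd$.
\end{proof}

\begin{remark}
If $m$ is an odd prime and $n\le m$, disjoint unweighted $1$-edges and $2$-edges attain the lower bound. With $x$-indices in $\Z_m$, take
\[
P=\sum_{j=1}^n\Big(x_j^2+\sum_{t=1}^{(m-1)/2}(x_{j+t}+x_{j-t})^2\Big)y_j^2 .
\]
Here $(\ker q_j)^\perp$ consists of the vectors invariant under the reflection $i\mapsto2j-i$. Two such spaces meet only in the constants, so the proof applies. These pairings form the classical near-perfect one-factorization, which is used in a different way in \cite{CLQ26}.

In particular $\BSR_{\rm col}(5,4)=12$. So the rank found in \cite{Che26} needs no nondegenerate edge, whereas the value $\BSR(5,4)=13$ of \cite{XQ26a} is out of reach for column-degenerate edges.
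\end{remark}

\section{A Form with Degenerate Edges in Both Directions}

Fix integers $h\ge3$, $L\ge2$ and $M,N\ge1$, and put $a=\lfloor\sqrt2\,h\rfloor$. Then
\[
h<a<2h,\qquad a^2\le2h^2 .
\]
We call the numbers $1,\dots,L$ \emph{directions}.

\medskip\noindent\textbf{Rows.}
The rows are the elements of $M$ disjoint copies of $\Z_{2a}^L$. A row $i$ has coordinates $i_1,\dots,i_L$, and its \emph{level} is $i_1+\dots+i_L\in\Z_{2a}$. A row is \emph{even} or \emph{odd} according to its level. Let $\varepsilon_s$ be the unit vector in direction $s$. Within one copy, a set $i+\Z\varepsilon_s$ is an \emph{$s$-line}, and a set $i+\Z\varepsilon_s+\Z\varepsilon_{s'}$ is an \emph{$(s,s')$-plane}. Thus an $(s,s)$-plane is an $s$-line. Each line has exactly one row of each level.

\medskip\noindent\textbf{Columns.}
The columns form $N$ \emph{groups}. Each group consists of $L$ \emph{blocks}, one for each direction, and of $2a^2$ \emph{auxiliary columns} labelled by $\Z_a\times\Z_{2a}$. Each block consists of $2h$ \emph{$D$-columns} labelled by $\Z_{2h}$ and $a$ \emph{$F$-columns} labelled by $\Z_a$. A column in a block inherits the direction of that block. Hence
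\[
m=M(2a)^L,\qquad n=N\big(L(2h+a)+2a^2\big).
\]
For a row $i$ and an $F$-column $f$ of label $\varphi$ and direction $s$, let $c(i,f)$ be the auxiliary column with label $(\varphi,i_s)$ in the group of $f$.

\medskip\noindent\textbf{Tiles.}
Let $B$ be a block of direction $s$. A \emph{tile} $p$ of $B$ is given by a \emph{position} $z\in\Z_{2ah}$ and a row $i_p$ of level $\lfloor z/h\rfloor$. Its rows are the \emph{lower row} $i_p$ and the \emph{upper row} $k_p=i_p+\varepsilon_s$. Its columns are the $D$-column $d_p$ and the $F$-column $f_p$ of $B$ with labels $z\bmod2h$ and $z\bmod a$. We write $i\in p$ if $i$ is a row of $p$.

A row of level $\ell$ lies in exactly $2h$ tiles of $B$, one at each of the positions $(\ell-1)h,\dots,(\ell+1)h-1$. This gives the following facts.
\begin{itemize}
\item[(T1)] Among the tiles containing a given row, each $D$-column occurs exactly once, and each $F$-column occurs once or twice.
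\item[(T2)] Each tile has one even and one odd row, and $d_p$ determines which of them is the lower row.
\end{itemize}

\begin{Def}\label{def:form}
Given nonzero real weights $\alpha_p,\beta_p,\gamma_{if}$, define an edge for each tile $p$, and an edge for each row $i$ and $F$-column $f$, by
\[
g_p=(x_{i_p}+\alpha_px_{k_p})\,y_{d_p},\qquad
g_{if}=x_i\Big(y_f+\sum_{p\ni i,\ f_p=f}\beta_p\,y_{d_p}+\gamma_{if}\,y_{c(i,f)}\Big).
\]
Put $P=\sum_pg_p^2+\sum_{i,f}g_{if}^2$.
\end{Def}

By (T1), the $g_p$ are pairwise disjoint column-degenerate $2$-edges, and each $g_{if}$ is row-degenerate with three or four cells. The monomial $x_iy_f$ occurs only in $g_{if}$, so all these edges are linearly independent. Each block has $mh$ tiles, so the number of edges is
\[
r=mNL(h+a).
\]

We use two families of zeros of $P$. For a tile $p$, put
\begin{equation}\label{eq:zero1}
\xi_p=\alpha_p\e_{i_p}-\e_{k_p},\qquad \eta_p=\e_{d_p}-\beta_p\e_{f_p}.
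\end{equation}
The edge $g_p$ vanishes at $(\xi_p,\eta_p)$, and so do the two edges $g_{if_p}$ with $i\in p$. By (T1), no other edge has a cell in $\{i_p,k_p\}\times\{d_p,f_p\}$. Hence $P(\xi_p,\eta_p)=0$. Also, for each row $i$ and auxiliary column $c$, all edges vanish at
\begin{equation}\label{eq:zero2}
\Big(\e_i,\ \e_c-\sum_{f:\,c(i,f)=c}\gamma_{if}\e_f\Big).
\end{equation}

A property holds for \emph{generic} parameters if it holds outside the zero set of a nonzero polynomial. We use the following principle several times. If a homogeneous linear system depends polynomially on parameters and has only the zero solution for one choice of them, then the same is true generically. So finitely many systems that share parameters may each be tested with a different choice.

\begin{Lem}\label{lem:core}
For generic weights the following holds. Let $B\ne B'$ be blocks of directions $s,s'$, possibly with $s=s'$, and let $I\ne K$ be $(s,s')$-planes. Then every defect of $P$ vanishes on $\R^I\times\R^K\times\R^B\times\R^{B'}$.
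\end{Lem}

\begin{proof}
It suffices to treat one choice of $B,B',I,K$. Let $\mathcal T(I,B)$ be the set of tiles of $B$ whose rows lie in $I$, and define $\mathcal T(I,B')$, $\mathcal T(K,B)$, $\mathcal T(K,B')$ in the same way. These four sets are disjoint. Consider the following linear system for a $4$-linear form $T$ on $\R^I\times\R^K\times\R^B\times\R^{B'}$:
\[
\begin{array}{ll}
T(\xi_p,\cdot\,;\eta_p,\cdot)=0\quad(p\in\mathcal T(I,B)),\qquad&
T(\xi_p,\cdot\,;\cdot,\eta_p)=0\quad(p\in\mathcal T(I,B')),\\[2pt]
T(\cdot,\xi_p;\eta_p,\cdot)=0\quad(p\in\mathcal T(K,B)),&
T(\cdot,\xi_p;\cdot,\eta_p)=0\quad(p\in\mathcal T(K,B')).
\end{array}
\]
The restriction of a defect solves it. We now let $\xi_p$ range over all of $\R^{\{i_p,k_p\}}$ and $\eta_p$ over all of $\R^{\{d_p,f_p\}}$. Rescaling these vectors does not change the solutions, and generic vectors can be rescaled to the shape \eqref{eq:zero1}. So it suffices to show that some choice of vectors forces $T=0$.

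\medskip\noindent\textit{Splitting the rows of $I$.}
For $p\in\mathcal T(I,B)$, let $\xi_p$ be the basis vector of the even row of $p$. For $p\in\mathcal T(I,B')$, use the odd row. In both cases take $\eta_p=\e_{d_p}$. The system splits into one subsystem for each slice $T(\e_i,\cdot\,;\cdot,\cdot)$, $i\in I$. By (T1), the slice vanishes on all $D$-columns of $B$ if $i$ is even, and on all $D$-columns of $B'$ if $i$ is odd. The remaining vectors may be chosen separately for each subsystem. The two cases differ only by exchanging $B$ and $B'$, so let $i$ be even.

\medskip\noindent\textit{Splitting the columns of $B$.}
For $p\in\mathcal T(K,B)$, take $\xi_p=\e_{i_p}-\e_{k_p}$ and $\eta_p=\e_{f_p}$. The subsystem splits again, with one part for each $F$-column $f$ of $B$. The unknown of this part is the bilinear form
\[
\omega=T(\e_i,\cdot\,;\e_f,\cdot)\quad\text{on }\R^K\times\R^{B'} .
\]
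The vectors for $\mathcal T(K,B')$ may be chosen separately for each $f$. Fix $f$, let the integer $\varphi$ represent its label, and put $b=a-h$.

Let $k\in K$ have level $\ell$. We have the equation $\omega(\e_k,\cdot)=\omega(\e_{k+\varepsilon_s},\cdot)$ whenever one of $\ell h,\dots,\ell h+h-1$ is congruent to $\varphi$ modulo $a$. This happens exactly when the remainder of $\varphi+\ell b\equiv\varphi-\ell h$ modulo $a$ is less than $h=a-b$, that is, when
\[
\Big\lfloor\frac{\varphi+\ell b}a\Big\rfloor=\Big\lfloor\frac{\varphi+(\ell+1)b}a\Big\rfloor .
\]
The intervals on which $t\mapsto\lfloor(\varphi+tb)/a\rfloor$ is constant partition the circle $\R/2a\Z$ into $2b$ half-open \emph{arcs} of length $a/b>1$. Call the set of rows of one $s$-line in $K$ whose levels lie in one arc a \emph{segment}. The segments partition $K$, and $\omega(\e_k,\cdot)$ is the same for all rows $k$ of a segment.

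\medskip\noindent\textit{Assigning the tiles of $B'$ to segments.}
Consider a segment $S$ with arc $A$, and a position $z$ with $z/h\in A$. Since $A$ has length greater than one, it contains $\lfloor z/h\rfloor$ or $\lfloor z/h\rfloor+1$. Take the first of these levels that lies in $A$, and let $k$ be the row of $S$ at that level. Exactly one tile $p\in\mathcal T(K,B')$ has position $z$ and contains $k$. Assign $p$ to $S$ and put $\xi_p=\e_k$.

No tile is assigned twice. Indeed, its position determines whether $k$ is its lower or its upper row, and $k$ determines $S$.

The positions of the tiles assigned to $S$ are consecutive, and there are at least $\lfloor ah/b\rfloor$ of them. This number is at least $2h+a$, because
\[
(2h+a)\,b=ah+a^2-2h^2\le ah .
\]
Take $\eta_p=\e_{d_p}$ for the first $2h$ of these tiles and $\eta_p=\e_{f_p}$ for the next $a$. These $\eta_p$ run through the whole standard basis of $\R^{B'}$. Hence the equations $\omega(\xi_p,\eta_p)=0$ force $\omega(\e_k,\cdot)=0$ on $S$. Doing this for all segments gives $\omega=0$, whatever the vectors not yet chosen.
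\end{proof}

The lemma says nothing about two columns in the same block or two rows in the same plane. The auxiliary columns will settle these cases.

\begin{Thm}\label{thm:form}
For generic weights, and in particular for some positive integer weights, the form $P$ of Definition~\ref{def:form} has a unique PSD Gram matrix, and
\[
\sos(P)=mNL(h+a).
\]
\end{Thm}

\begin{proof}
\textbf{Upper bound.} The form is defined as a sum of this many squares.

\textbf{Lower bound.} Let $T$ be a defect, and write $T_{ik}=T(\e_i,\e_k;\cdot,\cdot)$. By Lemma~\ref{lem:defect}, it suffices to prove $T_{ik}=0$ for all $i\ne k$. We impose finitely many genericity conditions, none of which depends on $T$.

For an auxiliary column $c$ and any $\y\in\R^n$, the zeros \eqref{eq:zero2} for the rows $i$ and $k$ give
\begin{equation}\label{eq:aux}
T_{ik}(\e_c,\y)=\sum_{f:\,c(i,f)=c}\gamma_{if}T_{ik}(\e_f,\y)=\sum_{f:\,c(k,f)=c}\gamma_{kf}T_{ik}(\e_f,\y).
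\end{equation}
Let $\Phi$ be the set of $F$-columns with a given label in a given group. It has one column of each direction. Comparing the two sums in \eqref{eq:aux} for all $c$ yields
\begin{equation}\label{eq:check}
\sum_{f\in\Phi}T_{ik}(\e_f,\y)\,\mathbf w_f=\mathbf 0,\qquad
\mathbf w_f=\gamma_{if}\e_{c(i,f)}-\gamma_{kf}\e_{c(k,f)} .
\end{equation}
For generic weights each $\mathbf w_f$ is nonzero. If $f$ has direction $s$ and $i_s\ne k_s$, then $c(i,f)\ne c(k,f)$. In that case $\mathbf w_f$ is a generic vector in a two-dimensional space, so it is not proportional to any other $\mathbf w_{f'}$.

\medskip\noindent\textbf{Step 1.} \textit{Let $j$ be a column in a block $B'$ of direction $s'$. If $i,k$ are not on a common $s'$-line, then $T_{ik}(\e_f,\e_j)=0$ for every $F$-column $f$.}

Let $f\in\Phi$ have direction $s$. By Lemma~\ref{lem:core}, $T_{ik}(\e_f,\e_j)=0$ unless $f\in B'$ or $i,k$ lie in a common $(s,s')$-plane. In the second case, $s$ is the unique direction other than $s'$ with $i_s\ne k_s$. So at most two terms remain in \eqref{eq:check} for $\y=\e_j$, and their vectors $\mathbf w_f$ are linearly independent. Hence these terms vanish too.

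\medskip\noindent\textbf{Step 2.} \textit{$T_{ik}(\e_f,\e_{f'})=0$ for all $F$-columns $f,f'$.}

Let $f'$ have direction $s'$. By Step~1 we may assume that $i,k$ lie on a common $s'$-line. If $f$ has direction $s\ne s'$, then $i,k$ are not on a common $s$-line, and Step~1 applies with $f$ and $f'$ exchanged. Now only one term remains in each relation \eqref{eq:check} for $\y=\e_{f'}$, so it also vanishes.

\medskip\noindent\textbf{Step 3.} \textit{$T_{ik}(\e_f,\e_d)=0$ for every $F$-column $f$ and $D$-column $d$.}

Let $d$ have direction $s'$, and put $\omega_f=T(\cdot,\cdot\,;\e_f,\e_d)$. By Step~1, $\omega_f(\e_i,\e_k)$ can be nonzero only if $i,k$ lie on a common $s'$-line. Assume that they do.

Suppose first that $i,k$ have opposite parity. Let $B$ be a block of direction $s\ne s'$. For each $D$-column of $B$, let $p\ni i$ and $q\ni k$ be the tiles using that column. Since $(\xi_p,\eta_p)$ and $(\xi_q,\eta_q)$ are zeros of $P$, we have $T(\xi_p,\xi_q;\eta_p-\eta_q,\e_d)=0$. As $d_p=d_q$, this reads
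\[
\beta_p\,\omega_{f_p}(\xi_p,\xi_q)=\beta_q\,\omega_{f_q}(\xi_p,\xi_q).
\]
By (T2), the other rows of $p$ and $q$ are $i\pm\varepsilon_s$ and $k\mp\varepsilon_s$. Since $i_s=k_s$ and $2a>2$, the only row of $p$ and row of $q$ on a common $s'$-line are $i$ and $k$. Therefore
\[
\beta_p\,\omega_{f_p}(\e_i,\e_k)=\beta_q\,\omega_{f_q}(\e_i,\e_k).
\]
These are $2h$ equations in the $a$ unknowns $\omega_f(\e_i,\e_k)$, $f\in B$. No tile of $B$ contains both $i$ and $k$, so we may test the system with all $\beta_p=1$ and all $\beta_q=0$. By (T1) it then has only the zero solution, and hence the same is true generically. This settles all $f$ of direction other than $s'$. Relation \eqref{eq:check} settles the remaining $f$.

Now suppose that $i,k$ have the same parity. Let $q\ni k$ be the tile with $d_q=d$, and let $k'$ be its other row. From $T(\e_i,\xi_q;\e_f,\eta_q)=0$ and Step~2 we get $\omega_f(\e_i,\xi_q)=0$. The previous case gives $\omega_f(\e_i,\e_{k'})=0$. Hence $\omega_f(\e_i,\e_k)=0$.

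\medskip\noindent\textbf{Step 4.} \textit{$T_{ik}(\e_d,\e_{d'})=0$ for all $D$-columns $d\ne d'$.}

By \eqref{eq:zero1} and Step~3, the kernel of $T(\cdot,\cdot\,;\e_d,\e_{d'})$ contains every $\xi_p$ with $d_p\in\{d,d'\}$. These $m$ vectors generically form a basis of $\R^m$. To see this, let $\xi_p$ range over $\R^{\{i_p,k_p\}}$ as before. Choose the basis vector of the even row when $d_p=d$, and that of the odd row when $d_p=d'$. By (T1), this gives the standard basis.

\medskip\noindent\textbf{Step 5.} \textit{The auxiliary columns.}

By Steps~2 and 3 and \eqref{eq:aux}, $T_{ik}(\e_c,\e_j)=0$ whenever $c$ is auxiliary and $j$ is not. In particular, $T_{ik}(\e_f,\e_{c'})=0$ for all $F$-columns $f$ and auxiliary columns $c'$. A second use of \eqref{eq:aux} gives $T_{ik}(\e_c,\e_{c'})=0$.

Thus $T=0$. Finally, a nonzero polynomial cannot vanish at all points with positive integer coordinates, so the weights can be positive integers.
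\end{proof}

\begin{Thm}\label{thm:main}
For every $\epsilon>0$ there is an $n_0$ with the following property. For all $m,n\ge n_0$, some $m\times n$ sum of squares of degenerate edges, each with at most four cells and with positive integer coefficients, has SOS rank at least $(1/\sqrt2-\epsilon)mn$. Consequently, as $m,n\to\infty$,
\[
\BSR_{\rm deg}(m,n)=\Big(\frac1{\sqrt2}+o(1)\Big)mn=(1-o(1))\BSR(m,n).
\]
\end{Thm}

\begin{proof}
\textbf{Upper bound.} We have $\BSR_{\rm deg}\le\BSR$, and Lemma~\ref{lem:count} bounds the latter.

\textbf{Lower bound.} The form of Theorem~\ref{thm:form} satisfies
\[
\frac{\sos(P)}{mn}=\frac{h+a}{2h+a+2a^2/L}.
\]
Take $L=h^2$. As $h\to\infty$, this ratio tends to $(1+\sqrt2)/(2+\sqrt2)=1/\sqrt2$. Fix $h$ so that it exceeds $1/\sqrt2-\epsilon/2$. For arbitrary large dimensions, choose $M$ and $N$ as large as possible. The number of unused variables is bounded in terms of $h$. They do not lower the SOS rank, since they can be set to zero in any decomposition.
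\end{proof}

\begin{remark}
Every degenerate edge is the product of a linear form in $\x$ and a linear form in $\y$. Hence sums of squares of such products also attain $(1-o(1))\BSR(m,n)$, even when all factors are required to have nonnegative coefficients.
\end{remark}

\section{Concluding Remarks}

In Definition~\ref{def:form}, each cell in a $D$-column belongs to both a row-degenerate and a column-degenerate edge. For irreducible sums, some overlap of this kind is unavoidable.

\begin{Prop}\label{prop:overlap}
Let $g_1^2+\dots+g_r^2$ be irreducible. Suppose that the cells can be partitioned into sets $H$ and $V$ so that each $g_t$ is either row-degenerate with all cells in $H$, or column-degenerate with all cells in $V$. Then, as $m,n\to\infty$,
\[
r\le\Big(\frac{1+\sqrt6}5+o(1)\Big)mn,\qquad\text{where }\ \frac{1+\sqrt6}5<0.69<\frac1{\sqrt2}.
\]
\end{Prop}

\begin{proof}
Let $S_i$ be the space of vectors $\eta$ supported on $\{j:(i,j)\in H\}$ such that $g_t(\e_i,\eta)=0$ for all $t$, and put $\sigma_i=\dim S_i$. Define $\tau_j$ symmetrically, using column $j$ and $V$. Each edge imposes one condition on only one of these spaces, so $\sum\sigma_i+\sum\tau_j\ge mn-r$.

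For $i\ne k$, the coefficient of $x_ix_k$ in any product $g_sg_t$ is a quadratic form in $\y$ that vanishes on $S_i$ and on $S_k$. Vanishing on the larger of these spaces amounts to at least $(\sigma_i^2+\sigma_k^2)/4$ independent linear conditions. Similarly, each pair of columns $j\ne l$ gives at least $(\tau_j^2+\tau_l^2)/4$ conditions.

Conditions from different pairs involve disjoint sets of monomials. This is clear for two row pairs or two column pairs. A monomial involved in both a row pair and a column pair would correspond to a $2\times2$ rectangle with one row in $H$ and one column in $V$, which is impossible. Lemma~\ref{lem:count} now gives
\[
\binom{r+1}2\le\binom{m+1}2\binom{n+1}2-\frac{m-1}4\sum_i\sigma_i^2-\frac{n-1}4\sum_j\tau_j^2 .
\]
By the Cauchy--Schwarz inequality, the subtracted terms total at least $(1-o(1))(mn-r)^2/8$. So $\rho=r/(mn)$ satisfies $4\rho^2+(1-\rho)^2\le2+o(1)$, which is the claim.
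\end{proof}

We leave three questions open.
\begin{enumerate}
\item What is the best constant in Proposition~\ref{prop:overlap}? By the proof of Theorem~\ref{thm:col}, it is at least $1/2$.
\item Can four cells be replaced by three, or by two, in Theorem~\ref{thm:main}?
\item Can the constant $1/\sqrt2$ be reached by degenerate edges whose coefficients are all equal to $1$?
\end{enumerate}

\end{document}
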